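\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{coro}{\sc Corollary}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\Ev}{\mathcal E}
\newcommand{\X}{\mathbf X}
\newcommand{\eps}{\varepsilon}
\newcommand{\bs}{\bm\beta_\star}
\newcommand{\bw}{\widehat{\bm\beta}_{\mathrm{WAVE}}}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\begin{frontmatter}
\title{\textbf{A short proof of a corrected oracle theorem for the
distributed weighted average estimator}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lu, Ma, Li and Hou combine local adaptive lasso estimates by coordinate-wise
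inverse-variance weights. Their main theorem asserts a risk bound, selection
consistency and asymptotic normality. We show that each assertion can fail under
the printed hypotheses, so the theorem cannot be proved as it stands. We then
give a short proof of a corrected version. It keeps the full original ranges of
the dimension, the number of agents and the adaptive lasso tuning parameter. It
adds explicit regularity conditions and a missing shrinkage bias. When this bias
is negligible the original conclusions follow, with the risk bound holding on an
event of probability tending to one, or without restriction under further
moment and tuning conditions. The proof rests on one convexity inequality, one
leave-one-out estimate and Lyapunov's theorem.
\end{abstract}

\begin{keyword}
distributed learning \sep adaptive lasso \sep estimated weights \sep oracle property
\end{keyword}
\end{frontmatter}

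\section{Introduction}

In one-shot distributed learning, each of $K$ agents fits a model to its own $n$
observations and sends a single message to a server. The server combines the
messages, hoping to match the accuracy of a fit to all $N=Kn$ observations.

The combination rules fall into two groups. Simple averaging was analysed by
\citet{zhang2013}. It reduces variance but not bias, which is why
\citet{lee2017} debias local lasso estimates before averaging them. Weighted
averaging adapts to differences between agents, as in \citet{zhu2021}.
\citet{gu2023} obtain a risk bound and a normal limit for inverse-sandwich
weighting of unpenalized M-estimators in fixed dimension, with $K=o(n)$.
\citet{guerre2026} study the bias caused by estimating the weights, assuming
eighth moments and root-$n$ accurate weights. \citet{lu2022} propose the weighted
average estimator (WAVE), which applies diagonal weights to adaptive lasso
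estimates \citep{zou2006} of growing dimension $p$.

The main result of \citet{lu2022} is their Theorem 3.2, and we know of no argument
for it other than theirs. That argument passes through the unpenalized estimator,
a local risk bound, a separate support argument, epi-convergence, and central
limit theorems both within and across agents. It also uses a rate for the
estimated weights without proof. Is there a direct route?

The theorem as printed is false, so we cannot prove it verbatim. For a corrected
statement there is a direct route, in two steps.
\begin{enumerate}
\item[(a)] One deterministic inequality, applied to the lasso pilot and then to
the adaptive lasso, locates each local estimate. The first-order condition then
gives its support and its linear expansion.
\item[(b)] Deleting one observation at a time shows that an agent's weight is
almost uncorrelated with its error. The local expansions can therefore be
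averaged.
\end{enumerate}
All three conclusions are read off from the resulting expansion. No result of
\citet{lu2022} is used, and the required control of the weights is proved.

The individual devices are known. Step (a) is the basic inequality of lasso theory
\citep{buhlmann2011}, localized by convexity as in \citet{hjort1993}. Its repeated
use for weighted penalties and convex losses is closest to \citet{huang2012}.
Step (b) uses the leave-one-out device familiar from Stein's method
\citep{stein1972}, applied to truncated weights; \citet{guerre2026} also truncate
weights. Our tail bound is a truncation argument in the manner of \citet{fuk1971}.

As for notation, all limits are taken as $n\to\infty$, and all bounds are
asserted for large $n$. We write $x\lesssim y$ or $x=\tO(y)$ if
$|x|\le n^{o(1)}y$, with a deterministic factor that is uniform over
observations, agents and coordinates. A superscript $\A$ restricts a vector or
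square matrix to the indices in $\A$. The operator norm is $\|\cdot\|$, the
entrywise product is $\circ$, and $\E(W;\Ev)=\E(W1_{\Ev})$.

Section 2 recalls the estimator and the original claims. Section 3 states our
results, Section 4 gives the counterexamples, and Section 5 concludes. The proofs
are in the Appendix.

\section{Methodologies}

The observations $(\bm X_i,Y_i)$, with $\bm X_i\in\mathbb R^p$, are independent.
Agent $j$ holds those with $i\in\mathcal I_j$, where $|\mathcal I_j|=n$. It has
design matrix $\X_j$ and loss
$F_j(\bm\beta)=\sum_{i\in\mathcal I_j}\mathcal L(Y_i,\bm X_i^\top\bm\beta)$, and it
computes
\[
\widetilde{\bm\beta}_j\in\argmin_{\bm\beta}
 \{F_j(\bm\beta)+\lambda_j\|\bm\beta\|_1\},\qquad
\widehat{\bm\beta}_j\in\argmin_{\bm\beta}\Big\{F_j(\bm\beta)
 +\kappa_j\sum_{d=1}^p|\widetilde\beta_j^{(d)}|^{-\alpha}|\beta^{(d)}|\Big\}.
\]
Here $\alpha>0$ is fixed, and an infinite penalty forces its coordinate to be
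zero. Let $\hat\eps_i$ and $\hat h_i$ be the first two derivatives of
$\mathcal L(Y_i,\cdot)$ at $\bm X_i^\top\widehat{\bm\beta}_j$. Let
$\hat\sigma_{jd}^2$ be the $d$-th diagonal entry of
$\widehat{\bm\Phi}_j^{-1}\widehat{\bm\Psi}_j\widehat{\bm\Phi}_j^{-1}$, where
\[
\widehat{\bm\Phi}_j=\frac1n\sum_{i\in\mathcal I_j}\hat h_i\bm X_i\bm X_i^\top,\qquad
\widehat{\bm\Psi}_j=\frac1n\sum_{i\in\mathcal I_j}\hat\eps_i^2\bm X_i\bm X_i^\top .
\]
The server returns
\[
\widehat\beta^{(d)}_{\mathrm{WAVE}}=\sum_{j=1}^K\hat w_{jd}\widehat\beta_j^{(d)},
\qquad \hat w_{jd}=\frac{\hat\sigma_{jd}^{-2}}{\sum_k\hat\sigma_{kd}^{-2}}.
\]
A minimizer that does not exist is replaced by $\bm0$. If the weights of a
coordinate are undefined, they are all replaced by $1/K$.

The target $\bs$ has support $\A$ of size $s$. Let $\eps_i$ and $h_i$ be the first
two derivatives of $\mathcal L(Y_i,\cdot)$ at $\bm X_i^\top\bs$, and let
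$\bm\eps_j=(\eps_i)_{i\in\mathcal I_j}$. The calculations of \citet{lu2022} take
$\bm X_i$ and $h_i$ outside expectations. Accordingly, \emph{we condition on all
$\bm X_i$ and $h_i$} and treat them as nonrandom. Define $\bm\Phi_j$, $\bm\Psi_j$,
$\sigma_{jd}^2$ and $w_{jd}$ as above, with $h_i$ and $\E\eps_i^2$ in place of
$\hat h_i$ and $\hat\eps_i^2$. Put
\begin{gather*}
\mu_j=\max_{i\in\mathcal I_j}\E\eps_i^2,\quad \mu=\max_j\mu_j,\quad
\kappa=\max_j\kappa_j,\quad \zeta^{(d)}=|\beta_\star^{(d)}|^{-\alpha},\quad
\mathbf W_j=\diag(w_{jd})_{d\in\A},\\
\bm\Gamma_j=(\bm\Phi_j^\A)^{-1}\bm\Psi_j^\A(\bm\Phi_j^\A)^{-1},\qquad
\bm\Omega=K\sum_{j=1}^K\mathbf W_j\bm\Gamma_j\mathbf W_j .
\end{gather*}
Then $\bm\Omega$ is the matrix $\bm V_K^{-1}\bm S_K\bm V_K^{-1}$ of
\citet{lu2022}, whose proof writes $\bm\Sigma_j^\A$ for the local covariance
$\bm\Gamma_j$.

Their Theorem 3.2 makes three claims under conditions (C1)--(C5) below. In the
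first we maximize over a free index $j$. The third also assumes finite fourth
moments of the scores.
\begin{description}
\item[(P1)] $\E\|\bw-\bs\|_2^2\le
 \{8\kappa^2K\sum_{d=1}^p(\zeta^{(d)})^2+2NpB\mu\}/(N^2c^2)$.
\item[(P2)] $\PP(\widehat\beta^{(d)}_{\mathrm{WAVE}}=0)\to1$ for $d\notin\A$.
\item[(P3)] $\sqrt N\,\bm a^\top(\bw^\A-\bs^\A)/
 (\bm a^\top\bm\Omega\bm a)^{1/2}\to_d N(0,1)$ for $\bm a\ne\bm0$.
\end{description}
The bound in (P1) is infinite as soon as $\bs$ has a zero coordinate. Our bound
will involve only the active coordinates.

\section{Theoretical analysis}

The original conditions, understood uniformly in $j$, are the following.
\begin{description}
\item[(C1)] $\mathcal L(y,\cdot)$ is convex and three times differentiable.
\item[(C2)] The eigenvalues of $\X_j^\top\X_j/n$ lie in $[b,B]$ and those of
$\bm\Phi_j$ lie in $[c,C]$, for positive constants $b,B,c,C$.
\item[(C3)] $p=O(n^\nu)$ for some $\nu<1$.
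\item[(C4)] $\kappa_j/\sqrt n\to0$ and $\kappa_jn^{\alpha/2-1}\to\infty$.
\item[(C5)] $K=o(N^{1/3})$, that is, $K=o(\sqrt n)$.
\end{description}
We add four regularity conditions, in which $1\le M=n^{o(1)}$.
\begin{description}
\item[(R1)] $\E\eps_i=0$, $\E\eps_i^4\le M^4$ and $\lambda_{\min}(\bm\Psi_j)\ge1/M$.
\item[(R2)] $\|\bm X_i\|_\infty\le M$. Also $|\mathcal L''(Y_i,z)|\le M$ and
$|\mathcal L'''(Y_i,z)|\le M$ whenever $|z-\bm X_i^\top\bs|\le1$.
\item[(R3)] $1\le s\le M$, and $1/M\le|\beta_\star^{(d)}|\le M$ for $d\in\A$.
\item[(R4)] $6\sqrt{B\mu_jn\log n}\le\lambda_j\lesssim\sqrt n$.
\end{description}
These correspond to steps that the original argument takes for granted. It treats
the scores as centred, discards Taylor remainders, treats the active coefficients
as fixed, and uses a rate for the pilot without specifying $\lambda_j$.

The centring in (R1) holds for linear, logistic and Poisson regression with a
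correctly specified mean. It also holds for a smooth even loss with errors
symmetric given $\bm X_i$, since $\eps_i$ is then odd and $h_i$ even in the error.
Letting $M$ grow accommodates Gaussian covariates.

We use (C3) and (C5) only through their consequence
\begin{equation}\label{rate}
r_n:=\sqrt{p/n}+K\sqrt p/n=O(n^{-\delta})\quad\text{for some }\delta>0 .
\end{equation}
With $\bm g=(\zeta^{(d)}\sign\beta_\star^{(d)})_{d\in\A}$, define the noise and the
shrinkage bias of agent $j$ by
\[
\bm Z_j=-\frac1n(\bm\Phi_j^\A)^{-1}\sum_{i\in\mathcal I_j}\bm X_i^\A\eps_i,\qquad
\bm\tau_j=-\frac{\kappa_j}n(\bm\Phi_j^\A)^{-1}\bm g .
\]

\begin{theorem}\label{local}
Assume (C1), (C2), (C4) and (R1)--(R4). Whenever
$\|\X_j^\top\bm\eps_j\|_\infty\le\lambda_j/2$, both minimizers of agent $j$ exist,
and
\[
\|\widehat{\bm\beta}_j-\bs\|_1\lesssim n^{-1/2},\qquad
\sign\widehat{\bm\beta}_j=\sign\bs,\qquad
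\widehat{\bm\beta}_j^\A-\bs^\A=\bm Z_j+\bm\tau_j+\tO(1/n).
\]
\end{theorem}

For the global result, let $\widehat{\bm\tau}$ have coordinates
$\sum_j\hat w_{jd}\tau_j^{(d)}$, $d\in\A$. Let $\rho=K\max_{j,\,d\in\A}w_{jd}$. This
factor equals $1$ when the agents have equal variances and is bounded when $M$ is
bounded. The original proof assumes that it is bounded.

\begin{theorem}\label{global}
Assume (C1)--(C5) and (R1)--(R4); conditions (C3) and (C5) may be weakened to
\eqref{rate}. There is an event $\Ev$ with $\PP(\Ev^c)\lesssim r_n$ such that the
following hold.
\begin{description}
\item[(1)] The risk satisfies
\[
\E\big(\|\bw-\bs\|_2^2;\Ev\big)\le
\rho\,\frac{8\kappa^2K^2\sum_{d\in\A}(\zeta^{(d)})^2+2NsB\mu}{N^2c^2}.
\]
\item[(2)] On $\Ev$, $\sign\bw=\sign\bs$. In particular (P2) holds.
\item[(3)] For every sequence of nonzero vectors $\bm a\in\mathbb R^s$,
\[
\frac{\sqrt N\,\bm a^\top(\bw^\A-\bs^\A-\widehat{\bm\tau})}
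{(\bm a^\top\bm\Omega\bm a)^{1/2}}\to_d N(0,1).
\]
\end{description}
\end{theorem}

Section 4 shows that $K^2$ cannot be replaced by $K$ in (1), and that
$\widehat{\bm\tau}$ cannot be dropped from (3). The printed claims are recovered as
follows.

\begin{coro}\label{cor}
Assume the conditions of Theorem \ref{global}.
\begin{description}
\item[(1)] Suppose that $M^{3+2\alpha}\kappa^2K/n\to0$; for bounded $M$ this says
$\kappa^2K/n\to0$. Then (P3) holds, and (P1) holds with the expectation restricted
to $\Ev$.
\item[(2)] Suppose that $\mathcal L\ge0$, that
$\E|\eps_i|^q+\E\mathcal L(Y_i,0)^q\lesssim1$ for every fixed $q\ge1$, and that
$\min_j\lambda_j^2/(\mu_jn\log n)\to\infty$. Then the restriction to $\Ev$ can be
removed from Theorem \ref{global}(1) and from part (1) above.
\end{description}
\end{coro}

\section{Counterexamples}

In both examples $p=1$, $X_i=1$, $\mathcal L(y,z)=(y-z)^2/2$, $\alpha=2$ and
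$\kappa_j=\kappa$, and the $Y_i$ are i.i.d. Conditions (C1)--(C5) then hold with
$b=B=c=C=1$, provided that $\kappa\to\infty$ and $\kappa,K=o(\sqrt n)$. We allow any
pilot levels $0\le\lambda_j\lesssim\sqrt n$. Write $\bar Y_j$ for the local mean and
$S(y,t)=\sign(y)(|y|-t)_+$. Then
\[
\widetilde\beta_j=S(\bar Y_j,\lambda_j/n),\qquad
\widehat\beta_j=S\big(\bar Y_j,\kappa/(n\widetilde\beta_j^2)\big),\qquad
\hat\sigma_j^2=\frac1n\sum_{i\in\mathcal I_j}(Y_i-\widehat\beta_j)^2 .
\]

\textbf{Example 1: (P1) and (P3) fail for Gaussian data.}
Let $Y_i\sim N(1,1)$ and $K=\lfloor n^{0.4}\rfloor$. By Gaussian and chi-square tail
bounds, with probability tending to one, $\bar Y_j$ and
$n^{-1}\sum_{i\in\mathcal I_j}(Y_i-1)^2$ both equal $1+\tO(n^{-1/2})$ for all $j$. In
that case $\widehat\beta_j=\bar Y_j-\kappa/n+\tO(1/n)$ and
$K\hat w_j=1+\tO(n^{-1/2})$. With $\bar Y$ the overall mean, it follows that
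\[
\sqrt N(\widehat\beta_{\mathrm{WAVE}}-1)
=\sqrt N(\bar Y-1)-\kappa\sqrt{K/n}+o_p(1).
\]
So (P3) holds here if and only if $\kappa^2K/n\to0$.

Take $\kappa=n^{0.4}$. The displayed quantity tends to $-\infty$ in probability,
and $N$ times the risk is at least $(1-o(1))n^{0.2}$. This remains true on any
event of probability tending to one. But $N$ times the bound in (P1) is
$2+8\kappa^2/n\to2$. Reading $\zeta$ as the random weight $\widetilde\beta_j^{-2}$
does not help, since that weight tends to $1$ in probability. The original proof
takes the local bias to be $O(1/n)$, whereas it has order $\kappa/n$.

\medskip
\textbf{Example 2: (P2) fails under a finite variance alone.}
Let $Y_i$ be symmetric with $\PP(|Y_i|>y)=y^{-2.1}$ for $y\ge1$, so that
$\beta_\star=0$. Take $\kappa=\log n$ and $K=\lfloor n^{0.45}\rfloor$. We use L\'evy's
inequality: for independent symmetric $\xi_i$ and $x\ge0$,
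\[
\PP\big(|{\textstyle\sum_i}\xi_i|>x\big)\ge\tfrac12\PP(\max_i|\xi_i|>x).
\]
(Keep the first term with $|\xi_i|>x$ and flip the signs of all the others.)

Put $t=(4\kappa/n)^{1/3}$. If $|\bar Y_j|>t$, then
$|\widetilde\beta_j|\ge|\bar Y_j|/2$, and so $\widehat\beta_j\ne0$. Hence
\[
\PP(\widehat\beta_j\ne0)\ge\tfrac12\PP\big(\max_{i\in\mathcal I_j}|Y_i|>nt\big)
=n^{-0.4+o(1)} .
\]
Thus some $\widehat\beta_j$ is nonzero with probability tending to one. The
variables $\hat\sigma_j^{-2}\widehat\beta_j$ are independent and symmetric, so
L\'evy's inequality with $x=0$ gives
$\PP(\widehat\beta_{\mathrm{WAVE}}\ne0)\ge\frac12-o(1)$.

\section{Concluding remarks}

Up to a negligible remainder, the error of WAVE is a sum of independent scores plus
a shrinkage bias that averaging does not reduce. The risk bound and the limit law
both follow from this description. The proof also admits more agents than (C5).
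For bounded $p$, condition \eqref{rate} allows $K=O(N^\xi)$ for every $\xi<1/2$,
without the sample splitting that \citet{lu2022} suggest for relaxing (C5).

The results have limits. Example 2 shows that some moment condition must be added
for (P2), but we do not claim that (R1)--(R4) are minimal. They do not cover active
sets of polynomial size, or misspecified random-design models in which only
$\E(\eps_i\bm X_i)=\bm0$ is known. The unsmoothed Huber loss is already excluded
by (C1).

\section*{Appendix: Proof of main theorems}

By (C2) and (R1), the eigenvalues of $\bm\Psi_j$ lie in $[1/M,B\mu_j]$, and
$\mu_j\le M^2$. Hence every $\sigma_{jd}^2$ and every eigenvalue of $\bm\Gamma_j$
lies in $[1/(MC^2),B\mu/c^2]$. In particular $w_{jd}\lesssim1/K$, and (R4) gives
$\lambda_j=n^{1/2+o(1)}$.

\medskip
\noindent\textbf{Proof of Theorem \ref{local}.}
We drop the index $j$. For $\|\bm u\|_1\le n^{-1/4}$ we have
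$|\bm X_i^\top\bm u|\le M\|\bm u\|_1\le1$, so (R2) and the mean value theorem give
\begin{equation}\label{taylor}
\begin{aligned}
\|\nabla^2F(\bs+\bm u)-n\bm\Phi\|&\le nBM^2\|\bm u\|_1\le nc/2,\\
\|\nabla F(\bs+\bm u)-\X^\top\bm\eps-n\bm\Phi\bm u\|_\infty&\le nM^4\|\bm u\|_1^2 .
\end{aligned}
\end{equation}

Consider $Q(\bm\beta)=F(\bm\beta)+\sum_d\pi_d|\beta^{(d)}|$, with nonnegative
penalties satisfying
\begin{equation}\label{pen}
\bar\pi:=\max_{d\in\A}\pi_d\lesssim\sqrt n,\qquad
\lambda\le\pi_d\le\infty\quad(d\notin\A).
\end{equation}
The set $\mathcal U=\{\bm u:Q(\bs+\bm u)\le Q(\bs)\}$ is closed, convex and contains
$\bm0$. If $\bm u\in\mathcal U$ and $\|\bm u\|_1\le n^{-1/4}$, then by \eqref{taylor}
\[
0\ge\frac{nc}4\|\bm u\|_2^2-\frac\lambda2\|\bm u\|_1
+\lambda\|\bm u^{\A^c}\|_1-\bar\pi\|\bm u^\A\|_1,
\]
and therefore
\[
\frac{nc}4\|\bm u\|_2^2+\frac\lambda2\|\bm u\|_1
\le(\lambda+\bar\pi)\sqrt s\,\|\bm u\|_2\lesssim\sqrt n\,\|\bm u\|_2 .
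\]
The first term gives $\|\bm u\|_2\lesssim n^{-1/2}$, and then the second gives
$\|\bm u\|_1\lesssim n^{-1/2}$. So $\mathcal U$ misses the sphere
$\|\bm u\|_1=n^{-1/4}$ and, being convex, lies inside it. Thus $Q$ has a minimizer,
and every minimizer is within $\tO(n^{-1/2})$ of $\bs$ in $\ell_1$.

Taking $\pi_d=\lambda$ gives $\|\widetilde{\bm\beta}-\bs\|_1\lesssim n^{-1/2}$. By
(R3) and (C4), the adaptive penalties
$\pi_d=\kappa|\widetilde\beta^{(d)}|^{-\alpha}$ then satisfy
\[
\pi_d=\kappa\zeta^{(d)}+\tO(1)\quad(d\in\A),\qquad
\pi_d\gtrsim\kappa n^{\alpha/2}\ge n\quad(d\notin\A).
\]
So \eqref{pen} holds again, and $\bm u=\widehat{\bm\beta}-\bs$ has
$\|\bm u\|_1\lesssim n^{-1/2}$. By (R3), the signs on $\A$ are correct. By
\eqref{taylor}, coordinate-wise,
\[
\nabla F(\widehat{\bm\beta})=\X^\top\bm\eps+n\bm\Phi\bm u+\tO(1)=\tO(\sqrt n).
\]
At each nonzero coordinate of $\widehat{\bm\beta}$, optimality requires
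$\partial_dF(\widehat{\bm\beta})=-\pi_d\sign\widehat\beta^{(d)}$. Off $\A$ this is
impossible because $\pi_d\gtrsim n$, so $\bm u^{\A^c}=\bm0$. On $\A$ it reads
$(\X^\top\bm\eps)^\A+n\bm\Phi^\A\bm u^\A=-\kappa\bm g+\tO(1)$, which is the claimed
expansion. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{global}.}
We use one tail bound. If the $\xi_i$ are independent and centred,
$\sum_i\E\xi_i^2\le v$, and $x>0$, then
\begin{equation}\label{tail}
\PP\Big(\sum_i\xi_i\ge x,\ \max_i\xi_i\le2v/x\Big)\le e^{-x^2/(4v)} .
\end{equation}
Indeed, $e^{\min(y,1)}\le1+y+y^2$ for all real $y$, so
$\E\exp\sum_i\min(t\xi_i,1)\le e^{t^2v}$. Now apply Markov's inequality with
$t=x/(2v)$.

\smallskip
\textit{Step 1: the event $\Ev$.}
For an agent $j$ and a coordinate $d$, let $\bm\theta$ be the $d$-th column of
$\bm\Phi_j^{-1}$, and set
\[
\gamma_i=\frac{(\bm X_i^\top\bm\theta)^2}n,\quad
T_{jd}=\sum_{i\in\mathcal I_j}\gamma_i\eps_i^2,\quad
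\omega_{jd}=\frac1{\max(T_{jd},\sigma_{jd}^2/2)},\quad
\chi_{jd}=\omega_{jd}-\sigma_{jd}^{-2}.
\]
Then $\E T_{jd}=\sigma_{jd}^2$, $\sum_i\gamma_i\le B/c^2$ and $\gamma_i\lesssim p/n$.
Hence $\operatorname{Var}T_{jd}\lesssim p/n$. As a function of $T_{jd}$, the weight
$\omega_{jd}$ has supremum and Lipschitz constant $\tO(1)$. Therefore
\begin{equation}\label{chi}
\E\chi_{jd}^2+\E\chi_{jd}^4\lesssim p/n .
\end{equation}
Put $\ell_j=4nB\mu_j/(M\lambda_j)=n^{1/2+o(1)}$. Let $\Ev$ be the event that
\begin{gather*}
\text{(i) }\|\bm\eps_j\|_4\le\ell_j,\qquad
\text{(ii) }\|\X_j^\top\bm\eps_j\|_\infty\le\lambda_j/2,\qquad
\text{(iii) }T_{jd}\ge\sigma_{jd}^2/2\qquad\text{for all }j,d,\\
\text{(iv) }\textstyle\sum_j\omega_{jd}\ge\frac23\sum_j\sigma_{jd}^{-2}
\qquad\text{for all }d\in\A .
\end{gather*}
We bound the four failure probabilities.
\begin{itemize}
\item By Markov's inequality, (i) fails with probability at most
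$\sum_jnM^4/\ell_j^4\lesssim K/n$.
\item Apply \eqref{tail} with $\xi_i=\pm X_i^{(d)}\eps_i$, $v=nB\mu_j$ and
$x=\lambda_j/2$, so that $2v/x=M\ell_j$. By (R4), the probability that (i) holds and
(ii) fails is at most $2Kp/n^2$.
\item Apply \eqref{tail} with $\xi_i=\gamma_i(\E\eps_i^2-\eps_i^2)$, $v=\sqrt{p/n}$
and $x=\sigma_{jd}^2/2$. Here $\xi_i\le\gamma_iM^2\le2v/x$ always. So (iii) fails
with probability at most $Kp\exp(-n^{\delta-o(1)})$.
\item By \eqref{chi} and Markov's inequality, (iv) fails with probability
$\tO(p/n)$.
\end{itemize}
Altogether $\PP(\Ev^c)\lesssim r_n$. On $\Ev$, Theorem \ref{local} applies to every
agent.

\smallskip
\textit{Step 2: the estimated weights.}
Work on $\Ev$. Theorem \ref{local}, \eqref{taylor} and (R2) give
$\|\widehat{\bm\Phi}_j-\bm\Phi_j\|+\|\hat{\bm\eps}_j-\bm\eps_j\|_\infty\lesssim n^{-1/2}$.
So the $d$-th column $\hat{\bm\theta}$ of $\widehat{\bm\Phi}_j^{-1}$ satisfies
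$\|\hat{\bm\theta}-\bm\theta\|_2\lesssim n^{-1/2}$. The vector
$\bm y=\X_j(\hat{\bm\theta}-\bm\theta)$ has $\|\bm y\|_2\lesssim1$ and
$\|\bm y\|_\infty\lesssim\sqrt{p/n}$, whence $\|\bm y\|_4\lesssim(p/n)^{1/4}$.

Now $\sqrt n\,\hat\sigma_{jd}=\|\hat{\bm\eps}_j\circ\X_j\hat{\bm\theta}\|_2$ and
$\sqrt{nT_{jd}}=\|\bm\eps_j\circ\X_j\bm\theta\|_2$. The triangle and
Cauchy--Schwarz inequalities yield
\[
|\hat\sigma_{jd}-\sqrt{T_{jd}}|
\le\frac{\|\hat{\bm\eps}_j-\bm\eps_j\|_\infty\|\X_j\hat{\bm\theta}\|_2
+\|\bm\eps_j\|_4\|\bm y\|_4}{\sqrt n}
\lesssim\eta_j:=\frac{1+(p/n)^{1/4}\|\bm\eps_j\|_4}{\sqrt n}.
\]
By (R1), $\E\eta_j^2\lesssim\sqrt p/n$. By (i), $\eta_j\lesssim(p/n)^{1/4}$ on $\Ev$.
Using (iii), (iv) and $\omega_{jd}\le2\sigma_{jd}^{-2}$, we obtain on $\Ev$, for
$d\in\A$,
\begin{equation}\label{weights}
\hat\sigma_{jd}^{-2}=\omega_{jd}\{1+\tO(\eta_j)\},\qquad
D_d:=\frac1K\sum_j\hat\sigma_{jd}^{-2}\gtrsim1,\qquad
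\hat w_{jd}\le(3+o(1))w_{jd}.
\end{equation}

\smallskip
\textit{Step 3: averaging.}
Let $\bm U=\sum_j\mathbf W_j\bm Z_j$. It is centred, with covariance $\bm\Omega/N$.
We claim that
\begin{equation}\label{expansion}
\bw^\A-\bs^\A=\bm U+\widehat{\bm\tau}+\bm R,\qquad
\E(\|\bm R\|_2^2;\Ev)\lesssim r_n/N .
\end{equation}
Since $s\le M$, it suffices to treat one coordinate $d\in\A$, which we drop from
the notation. By Theorem \ref{local}, $R=\sum_j\hat w_jZ_j-U+\tO(1/n)$ on $\Ev$.

We have $Z_j=\sum_{i\in\mathcal I_j}z_i\eps_i$ with nonrandom $z_i=\tO(1/n)$.
Likewise $U$ is a combination of all $N$ scores with coefficients $\tO(1/N)$.
Expanding fourth powers gives $\E Z_j^4\lesssim n^{-2}$ and $\E U^4\lesssim N^{-2}$.
On $\Ev$, (ii) gives $|Z_j|+|U|\lesssim n^{-1/2}$.

Let $\omega_j^{[i]}$ be $\omega_j$ computed with the term $\gamma_i\eps_i^2$ deleted
from $T_j$. It is independent of $\eps_i$, and
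$|\omega_j-\omega_j^{[i]}|\lesssim\gamma_i\eps_i^2$. Hence
\begin{equation}\label{loo}
|\E\chi_jZ_j|=\Big|\sum_{i\in\mathcal I_j}z_i\,
\E\{(\omega_j-\omega_j^{[i]})\eps_i\}\Big|
\lesssim\frac1n\sum_{i\in\mathcal I_j}\gamma_i\E|\eps_i|^3\lesssim\frac1n .
\end{equation}
Since $\sum_j\sigma_j^{-2}(Z_j-U)=0$, we have the identity
\[
D\Big(\sum_j\hat w_jZ_j-U\Big)
=\frac1K\sum_j(\hat\sigma_j^{-2}-\omega_j)(Z_j-U)
+\frac1K\sum_j\chi_jZ_j-\frac UK\sum_j\chi_j .
\]
We bound the second moments of the three terms on the right.
\begin{itemize}
\item On $\Ev$ the first is $\tO(n^{-1/2}K^{-1}\sum_j\eta_j)$, by \eqref{weights}.
Its second moment on $\Ev$ is thus $\tO(\sqrt p/n^2)$.
\item The second is an average of independent variables. Its squared mean is
$\tO(n^{-2})$ by \eqref{loo}. Its variance is $\tO(\sqrt{p/n}/N)$ by \eqref{chi} and
Cauchy--Schwarz.
\item The third has second moment $\tO(\sqrt{p/n}/N)$, by \eqref{chi}, Jensen's
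inequality and Cauchy--Schwarz.
\end{itemize}
As $D\gtrsim1$ on $\Ev$ and $r_n/N=\sqrt{p/n}/N+\sqrt p/n^2$, this proves
\eqref{expansion}.

\smallskip
\textit{Proof of result (2).}
On $\Ev$, each coordinate of $\bw$ is a convex combination of local estimates that
all have the correct sign.

\smallskip
\textit{Proof of result (1).}
Put $x^2=\rho\kappa^2\|\bm g\|_2^2/(nc)^2$ and $y^2=\rho sB\mu/(Nc^2)$, with
$x,y>0$. The asserted bound is $8x^2+2y^2$. Jensen's inequality and \eqref{weights}
give, on $\Ev$,
\[
\|\widehat{\bm\tau}\|_2^2\le\sum_{j}\sum_{d\in\A}\hat w_{jd}(\tau_j^{(d)})^2
\le(3+o(1))x^2 .
\]
Also $\E\|\bm U\|_2^2=n^{-1}\sum_j\sum_{d\in\A}w_{jd}^2(\bm\Gamma_j)_{dd}\le y^2$,
and $\E(\|\bm R\|_2^2;\Ev)=o(y^2)$ because $B\mu\ge1/M$. By result (2),
\eqref{expansion}, and the Minkowski and Cauchy--Schwarz inequalities, the risk on
$\Ev$ is at most
\[
(1+o(1))(\sqrt3\,x+y)^2\le\big(\tfrac78+o(1)\big)(8x^2+2y^2).
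\]

\smallskip
\textit{Proof of result (3).}
Take $\|\bm a\|_2=1$. Since $\sum_j\mathbf W_j$ is the identity,
\begin{equation}\label{omega}
\bm a^\top\bm\Omega\bm a\ge\frac K{MC^2}\sum_j\|\mathbf W_j\bm a\|_2^2\ge\frac1{MC^2}.
\end{equation}
Thus $\bm a^\top\bm U$ is a sum of $N$ independent centred terms $\xi_i$ with
$\E\xi_i^4\lesssim N^{-4}$ and $\sum_i\E\xi_i^2\gtrsim1/N$. Lyapunov's theorem says
that such a sum, once standardized, tends to $N(0,1)$ if
$\sum_i\E\xi_i^4/(\sum_i\E\xi_i^2)^2\to0$. Here this ratio is $\tO(1/N)$. The term
$\bm a^\top\bm R$ is negligible by \eqref{expansion}, \eqref{omega} and
$\PP(\Ev)\to1$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Corollary \ref{cor}.}

\textit{Proof of result (1).}
We have
$\|\widehat{\bm\tau}\|_2\le\sqrt s\max_j\|\bm\tau_j\|_2\le M^{1+\alpha}\kappa/(nc)$.
Hence $N\|\widehat{\bm\tau}\|_2^2=o(1/M)$, and (P3) follows from Theorem
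\ref{global}(3) and \eqref{omega}.

The bound in (P1) is infinite unless $s=p$. In that case
$(\bm\Gamma_j)_{dd}=\sigma_{jd}^2$, so
\[
\E\|\bm U\|_2^2=\frac1n\sum_{d=1}^p\Big(\sum_j\sigma_{jd}^{-2}\Big)^{-1}
\le\frac{pB\mu}{Nc^2}.
\]
Since $B\mu\ge1/M$, \eqref{expansion} bounds the risk on $\Ev$ by
$(1+o(1))pB\mu/(Nc^2)$, which is less than the bound in (P1).

\smallskip
\textit{Proof of result (2).}
We first check that $\PP(\Ev^c)$ now decays faster than every power of $n$. For
(i), use $\E\|\bm\eps_j\|_4^{4q}\lesssim n^q$. For (ii), the bound from \eqref{tail}
is $\exp\{-\lambda_j^2/(16nB\mu_j)\}$. For (iii), this was shown in Step 1.
Condition (iv) holds if every $T_{jd}\le3\sigma_{jd}^2/2$. For that, apply
\eqref{tail} as for (iii) with the signs of the $\xi_i$ reversed. The requirement
$\xi_i\le2v/x$ fails only if $\eps_i^2\ge n^{\delta-o(1)}$, and Markov's inequality
with arbitrarily high moments covers this case.

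Next, since $\mathcal L\ge0$, both minimizers always exist. Comparing each
objective with its value at $\bm0$ gives
\[
\lambda_j\|\widetilde{\bm\beta}_j\|_1\le F_j(\bm0),\qquad
\kappa_j\|\widehat{\bm\beta}_j\|_1\le F_j(\bm0)\|\widetilde{\bm\beta}_j\|_1^\alpha .
\]
As $\kappa_j\lambda_j^\alpha\ge1$, we get
$\|\bw\|_1\le\sum_j\|\widehat{\bm\beta}_j\|_1\le\sum_jF_j(\bm0)^{1+\alpha}$. So
$\E\|\bw-\bs\|_2^4$ grows at most polynomially in $n$. By Cauchy--Schwarz, the risk
on $\Ev^c$ decays faster than every power of $n$. Both risk bounds are
$\gtrsim1/N\ge n^{-2}$ and were proved with a constant factor to spare, so they
absorb this term. \hfill$\square$

\end{document}
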